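\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ev}{\mathcal E}
\newcommand{\Od}{\mathcal O}

\title{Concave Technologies that Guarantee Equilibrium\\ in Labor Markets with Few Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the labor market of Kelso and Crawford, Meir and Tennenholtz found two classes of value functions that violate gross substitutes and still give two identical firms an equilibrium: concave functions of a total weight, and pairwise synergies. We ask which technologies have this property. Each worker has a vector of skills, and a firm's output is a continuous concave function $F$ of the total skills of its team. Suppose that $F$ is analytic or strictly concave. We prove that two firms with technology $F$ have a Walrasian equilibrium for every finite pool of workers if and only if $F$ has constant returns to scale, depends on a single linear index up to a linear term, or has a graph that lies on a quadric. The last family gives a new existence theorem.

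For three or more identical firms, constant returns are necessary and sufficient. If workers may have arbitrary quasilinear preferences over employers, the condition becomes that $F$ is quadratic for two identical firms, and affine for more. These results need no regularity beyond continuity and concavity. Finally, consider two analytic technologies with at least two skills, negative definite Hessians, and overlapping ranges of marginal products. Such a pair guarantees equilibrium exactly when the two are homothetic quadrics.
\end{abstract}

\section{Introduction}

Firms that compete for indivisible workers need not reach an equilibrium. Kelso and Crawford~\cite{KC} proved that they do when all value functions satisfy gross substitutes. Gul and Stacchetti~\cite{GS} showed that this condition cannot be relaxed if arbitrary unit-demand competitors may enter the market. The condition is demanding, however. It can fail even when output is a concave function of the total capacity of a team.

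Meir and Tennenholtz~\cite{MT} asked whether more can be guaranteed when there are few firms. For two identical firms they gave two positive answers. In the first, workers have weights and output is concave in the total weight; here the firms may even differ. In the second, output is described by a graph of pairwise synergies. Both results fail with three firms. One proof uses a chord of a concave function and the other a maximum cut, and neither indicates where the boundary of existence lies.

The two classes have a common description. Give each worker $j$ a vector of skills $a_j\in\R^d_+$, and let a team $S$ produce $F(\sum_{j\in S}a_j)$ for a continuous concave \emph{technology} $F$. Weights are the case $d=1$, and synergy graphs come from quadratic $F$. The description also covers Cobb--Douglas and CES production, and the expected reach of influencers who act independently on an audience. A technology is fixed before the firm knows who will apply. This leads to the question of this paper: \emph{given the number of firms, which technologies have an equilibrium for every pool of workers?}

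Our main result answers it for two identical firms whose technology is analytic or strictly concave. There are exactly three families:
\begin{itemize}
\item technologies with constant returns to scale;
\item functions of a single linear index of skill, up to a linear term;
\item technologies whose graph lies on a quadric hypersurface.
\end{itemize}
In the first family a single firm can efficiently hire everyone. The second is essentially the weighted class of~\cite{MT}. The third contains the synergy graphs, together with new members such as $\sqrt{x_1x_2+x_1+x_2}$. In contrast, $\sqrt{x_1}+\sqrt{x_2}$ and $(x_1x_2)^{1/3}$ belong to none of the families. In particular, a strictly concave technology with at least two skills guarantees equilibrium for two identical firms if and only if it is a quadric. No differentiability is assumed in this statement.

The reason is geometric. An efficient split of the pool gives two points on the graph of $F$. Suppose that some hyperplane cuts the graph in a section that is centrally symmetric about their midpoint. Then the slope of that hyperplane is a vector of equilibrium prices for skills. Such sections are available for curves, where a section is a pair of points, and for quadrics. For the converse we must exclude equilibria with arbitrary individual salaries. We do this with pools of eleven workers that test the symmetry of the graph at six prescribed points.

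\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:prop} constructs the eleven-worker pools. Section~\ref{sec:identical} treats identical firms. It contains the existence theorem for quadrics and the classification above, and shows that only constant returns survive the entry of a third firm. Section~\ref{sec:asym} considers two kinds of asymmetry: different technologies, and workers who care about their employer. The latter determines how far the two-firm theorems of~\cite{MT} extend to the full Kelso--Crawford model, a question raised there.

Section~\ref{sec:discussion} collects the results in Table~\ref{tab:results} and discusses earlier work. The longer proofs are in Appendix~\ref{app:proofs}, and examples are in Appendix~\ref{app:examples}.

\section{Preliminaries}\label{sec:prelim}

Let $\Omega$ be the interior of $\R^d_+$. A \emph{pool} is a finite set $N$ of workers with skills $a_j\in\R^d_+$. We write $a(S)=\sum_{j\in S}a_j$, use the same convention for other vectors, and put $T=a(N)$. There are $k\ge2$ firms. Firm $i$ has a \emph{technology}, which is a continuous concave function $F_i:\R^d_+\to\R$. It values a team $S$ at $v_i(S)=F_i(a(S))$.

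\subsection{Technologies}

Differentiability, analyticity and strict concavity always refer to $\Omega$. A technology is \emph{regular} if it is real-analytic or strictly concave. A quadratic polynomial is one of degree at most two.

\paragraph{Constant returns}
$F$ has \emph{constant returns} if $F(tx)-F(0)=t(F(x)-F(0))$ for all $t\ge0$ and all $x$.

\paragraph{Single index}
$F$ is \emph{single-index} if $F(x)=\varphi(w\cdot x)+p\cdot x$ for some $w,p\in\R^d$ and some concave $\varphi$. When $d=1$, every technology is single-index.

\paragraph{Quadrics}
$F$ is a \emph{quadric} if it is regular and $\Phi(x,F(x))=0$ on $\Omega$ for some nonzero quadratic polynomial $\Phi(x,t)$. The following description is proved in Appendix~\ref{app:forms}.

\begin{lemma}\label{lem:forms}
Let $F$ be a quadric that is not affine, and let $\Phi$ be any polynomial as above. Then $\partial_t\Phi(x,F(x))$ has no zero in $\Omega$. Moreover, $F$ is analytic and has one of the forms
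\[
l+\sqrt Q,\qquad l-\sqrt Q\ \text{ with }Q(x)=\|Ax+g\|^2,\qquad Q/\beta .
\]
Here $l$ and $\beta$ are affine and $Q$ is quadratic. On $\Omega$ we have $Q>0$ in the first two forms and $\beta>0$ in the third.
\end{lemma}

Two technologies are \emph{homothetic} if $F_2(\lambda x+x_*)-\lambda F_1(x)$ is constant on a nonempty open set, for some $\lambda>0$ and $x_*\in\R^d$. Such firms differ in scale and in their endowment of skills.

\paragraph{Synergy graphs}
The value function of a synergy graph~\cite{MT} is a quadratic polynomial in the indicator vector of the team. Subtracting a large multiple of $\sum_j(x_j^2-x_j)$ makes it concave without changing its values on teams. It therefore arises from a quadratic technology, with unit vectors as skills.

\subsection{Equilibrium concepts}

An \emph{equilibrium} is a partition $(S_1,\dots,S_k)$ of $N$, with salaries $\pi\in\R^N$, such that each $S_i$ maximizes $v_i(S)-\pi(S)$ over all $S\subseteq N$. It is \emph{proportional} if $\pi_j=p\cdot a_j$ for some $p\in\R^d$. We write $\OPT$ for the largest welfare $\sum_iv_i(S_i)$ of a partition.

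For nondecreasing value functions this is the usual Walrasian equilibrium. Meir and Tennenholtz~\cite[Section~2.2]{MT} relate it to the Kelso--Crawford core and to the pure subgame perfect equilibria of their salary game. We need not assume monotonicity. Adding the same linear function to all technologies merely shifts the salaries, and for any given pool a suitable linear function makes every $v_i$ nondecreasing. Additive constants play no role.

\section{Properties of equilibrium outcomes}\label{sec:prop}

All our negative results use the easy direction of the linear programming criterion of Bikhchandani and Mamer~\cite{BM}.

\begin{lemma}\label{lem:lp}
Suppose that a market has an equilibrium. If $T_1,\dots,T_k$ are random teams with $\sum_i\Pr(j\in T_i)=1$ for every worker $j$, then $\sum_i\mathbb E\,v_i(T_i)\le\OPT$.
\end{lemma}
\begin{proof}
Sum the inequalities $v_i(T_i)-\pi(T_i)\le v_i(S_i)-\pi(S_i)$ and take expectations. The salaries total $\pi(N)$ on both sides.
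\end{proof}

Call $m\in\Omega$ \emph{admissible} for $F$ if $F(0)+F(2m)<2F(m)$ and there is a direction $e\in\Omega$ with $F(m+te)+F(m-te)<2F(m)$ for all small $t\ne0$. If $F$ is strictly concave, every point of $\Omega$ is admissible.

\begin{lemma}[Six-point inequality]\label{lem:six}
Suppose that two firms with technologies $F_1,F_2$ have an equilibrium in every pool of eleven workers. Let $m_1,m_2\in\Omega$ satisfy one of the following.
\begin{enumerate}
\item[(i)] $F_1=F_2=F$, and $m_1=m_2=m$ is admissible.
\item[(ii)] $F_1,F_2$ are strictly concave and differentiable, $\nabla F_1(m_1)=\nabla F_2(m_2)$, and $m_1\ne m_2$.
\end{enumerate}
Put $G(z)=F_1(m_1+z)+F_2(m_2-z)$. There is $\rho>0$ such that all vectors $z_s,z'_s$ $(s=0,1,2)$ of norm less than $\rho$ with $\sum_sz_s=\sum_sz'_s$ satisfy
\begin{equation}\label{eq:six}
\frac13\sum_sF_1(m_1+z_s)+\frac13\sum_sF_2(m_2-z'_s)\le\max_s\max\{G(z_s),G(z'_s)\}.
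\end{equation}
In case (i), one $\rho$ works for all points in a neighborhood of $m$.
\end{lemma}

\begin{proof}
Give the cell $(s,t)\in\mathbb Z_3^2$ the weight $\omega_{st}=4^{[s+t]}+4^{3+[s-t]}$, where $[\cdot]$ is the residue in $\{0,1,2\}$. Let $\tau=1+4+\dots+4^5$. Sums of distinct cells involve no carries in base four. So a set of cells has weight $\tau$ exactly when it meets each of the six lines $s\pm t=\text{const}$ once. Since $(s,t)\mapsto(s+t,s-t)$ is a bijection, there are $3!=6$ such sets. They are the three rows and the three columns.

Let $e$ be the direction given by admissibility in case (i), and any vector of $\Omega$ in case (ii). Let $Z=\sum_sz_s$ and $\delta>0$. The pool has one worker for each cell, with skills
\[
\delta\omega_{st}e+\tfrac13(z_s+z'_t)-\tfrac19Z .
\]
It also has two \emph{anchors}, with skills $m_1-\delta\tau e$ and $m_2-2\delta\tau e-Z$. The total is $m_1+m_2$. The first anchor with row $s$ has skills $m_1+z_s$, and with column $t$ it has skills $m_1+z'_t$. Call a partition \emph{special} if firm 1 receives one of these six teams. In case (i), we also call it special if firm 2 does.

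First let all $z_s,z'_s$ be zero. For small $\delta$, all skills lie in $\Omega$, and we claim that every partition that is not special has welfare below $G(0)$.

In case (i), a partition that keeps the anchors together has welfare close to $F(0)+F(2m)$. One that separates them and is not special gives the firms $m\pm te$ with $t\ne0$. Admissibility covers both possibilities.

In case (ii), $0$ is the unique maximizer of $G$. Unless firm 1 holds the first anchor and not the second, its skills are close to $0$, $m_2$ or $m_1+m_2$. So its skills equal $m_1$ only in a special partition. This proves the claim.

Fix such a $\delta$. By continuity, all skills stay in $\Omega$ and every efficient partition stays special when the $z_s,z'_s$ are small. In case (i), we may also move $m$ slightly. Then $\OPT$ is the right side of \eqref{eq:six}. Now give firm 1 the first anchor and a uniformly random row. Give firm 2 the second anchor and the cells outside a uniformly random column. Each cell is used with total probability $\frac13+\frac23$, so Lemma~\ref{lem:lp} gives \eqref{eq:six}.
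\end{proof}

In case (i), split $F$ into its even and odd parts about $m$:
\[
\Ev(z)=\tfrac12\bigl(F(m+z)+F(m-z)\bigr),\qquad \Od(z)=\tfrac12\bigl(F(m+z)-F(m-z)\bigr).
\]
Apply \eqref{eq:six}, and then apply it again with the two triples exchanged. For six vectors of norm less than $\rho$ \emph{on one level set of $\Ev$}, we obtain
\begin{equation}\label{eq:level}
\sum_sz_s=\sum_sz'_s\quad\Longrightarrow\quad\sum_s\Od(z_s)=\sum_s\Od(z'_s).
\end{equation}

\section{Identical firms}\label{sec:identical}

We begin with the two elementary families. Part (b) below is the chord argument of~\cite[Theorem~4.1]{MT}.

\begin{proposition}\label{prop:easy}
Every pool has a proportional equilibrium if (a) all $k$ firms share a technology with constant returns, or (b) two firms share a single-index technology.
\end{proposition}
\begin{proof}
(a) Delete the coordinates in which $T$ vanishes, and let $p$ be a supergradient of $F$ at $T$. Constant returns give $F(x)-F(0)\le p\cdot x$, with equality at $0$ and $T$. At these prices, let one firm hire everyone.

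(b) We may assume $F(x)=\varphi(w\cdot x)$. Choose a split with indices $t\pm h$, where $t=w\cdot T/2$ and $h\ge0$ is minimal. No team has its index strictly between these two values. If $h>0$, price the index at the slope of the chord of $\varphi$ over $[t-h,t+h]$. By concavity, both teams maximize profit. If $h=0$, use a supergradient of $\varphi$ at $t$. One exists unless $t$ is an endpoint of the range of the index, and in that case all workers have index zero.
\end{proof}

\subsection{The case of two firms}

Our existence result for quadrics also allows the firms to differ in scale and endowment.

\begin{theorem}\label{thm:exist}
If $F_1$ and $F_2$ are homothetic quadrics, and in particular if they are the same quadric, then the two firms have a proportional equilibrium in every pool.
\end{theorem}

\begin{proof}
The affine case is immediate. Otherwise apply Lemma~\ref{lem:forms} to $F_1$. After subtracting a common linear function and suitable constants, we have $F_1=\pm\sqrt{Q_1}$ or $F_1=Q_1/\beta_1$, and $F_2(\lambda x+x_*)=\lambda F_1(x)$ on an open set. Define $Q_2$ and $\beta_2$ by
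\[
Q_2(\lambda x+x_*)=\lambda^2Q_1(x),\qquad \beta_2(\lambda x+x_*)=\lambda\beta_1(x).
\]
By analyticity, $F_2^2=Q_2$ or $\beta_2F_2=Q_2$ throughout $\Omega$. By Lemma~\ref{lem:forms}, $F_2$ or $\beta_2$, respectively, does not vanish there. So $F_2$ has the same form as $F_1$, with the same sign. Note that $Q_1,Q_2$ have the same quadratic part, and that $\beta_1,\beta_2$ have the same linear part.

We may assume that the $Q_i$ under the square root, or the $\beta_i$, are positive on the closed orthant. Indeed, we can replace $F_i(x)$ by $F_i(x+\eps\mathbf 1)$ and let $\eps\to0$. For a fixed partition, equilibrium skill prices solve a finite system of linear inequalities whose matrix does not depend on $\eps$. The right sides for which such a system is solvable form a closed set.

For a split $(y,T-y)$ with $y=a(S)$, write $f_1=F_1(y)$ and $f_2=F_2(T-y)$. Let $W=\OPT$. It suffices to find numbers $\theta(y)\in[0,1]$ such that
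\begin{equation}\label{eq:ell}
\ell(y)=f_1+\theta(y)\,(W-f_1-f_2)
\end{equation}
agrees on all splits with an affine function of $y$. Then $f_1\le\ell(y)$ and $f_2\le W-\ell(y)$, with equality at an efficient split. Hence the linear part of $\ell$ gives equilibrium skill prices.

Below, $Q_1,\beta_1$ are evaluated at $y$, and $Q_2,\beta_2$ at $T-y$. Thus $Q_1-Q_2$ is affine in $y$, and $\beta_1+\beta_2$ is constant. If $F_i=Q_i/\beta_i$, take
\[
\theta=\frac{\beta_2}{\beta_1+\beta_2},\qquad\text{so that}\qquad \ell=\frac{Q_1-Q_2+\beta_2W}{\beta_1+\beta_2}.
\]
If $F_i=\pm\sqrt{Q_i}$, take
\[
\theta=\frac{W-f_1+f_2}{2W},\qquad\text{so that}\qquad \ell=\frac{W^2+Q_1-Q_2}{2W}.
\]
In this case $\theta\in[0,1]$ amounts to $|f_1-f_2|\le|W|$. For the plus sign, $|f_1-f_2|\le f_1+f_2\le W$. For the minus sign, $F_i(x)=-\|Ax+g_i\|$, and the vectors $Ay+g_1$ and $A(T-y)+g_2$ have a constant sum $u$. The triangle inequality gives $|f_1-f_2|\le\|u\|$. Applied to an efficient split, it also gives $\|u\|\le|W|$.
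\end{proof}

Our main result is that no other regular technology works.

\begin{theorem}\label{thm:main}
Let two firms share a technology $F$ that is analytic or strictly concave. The following are equivalent.
\begin{enumerate}
\item[(a)] Every pool has a proportional equilibrium.
\item[(b)] Every pool of eleven workers has an equilibrium.
\item[(c)] $F$ has constant returns, is single-index, or is a quadric.
\end{enumerate}
\end{theorem}

The necessity of (c) rests on three propositions, proved in Appendix~\ref{app:proofs}. Each of them assumes (b).

\begin{proposition}\label{prop:two}
If $F$ is analytic and its Hessian has rank at least two on a ball of admissible points, then $F$ is a quadric.
\end{proposition}

\begin{proposition}\label{prop:one}
If $F$ is analytic and its Hessian has rank one on a ball of admissible points, then $F$ is single-index or a quadric.
\end{proposition}

\begin{proposition}\label{prop:smooth}
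If $F$ is strictly concave and $d\ge2$, then $F$ is analytic.
\end{proposition}

The first follows from a third-order expansion of \eqref{eq:six}. In the second, the graph is ruled. Unless it is a cylinder, terms of order three force it to be a cone, and terms of order five force the base of the cone to be a conic. In the third, \eqref{eq:level} produces centrally symmetric sections, whose reflections carry second derivatives from the points where they exist to all other points.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:easy} and Theorem~\ref{thm:exist} show that (c) implies (a), and clearly (a) implies (b). Assume (b). If $d=1$, then $F$ is single-index. Otherwise Proposition~\ref{prop:smooth} lets us assume that $F$ is analytic.

Suppose that $F$ does not have constant returns. By concavity, $F(0)+F(2m)=2F(m)$ holds only when $F$ is affine on $[0,2m]$. So this equality fails at some $m\in\Omega$, and by analyticity it fails on a dense open set. The Hessian is also nonzero on a dense open set, and where it is nonzero it is negative in some direction $e\in\Omega$. Thus a dense open set of points is admissible. Choose a ball in this set on which the Hessian has maximal rank, and apply Proposition~\ref{prop:two} or~\ref{prop:one}.
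\end{proof}

The regularity assumption cannot simply be dropped. Example~\ref{ex:patch} gives a technology outside the three families that satisfies (a).

\subsection{More than two firms}

Meir and Tennenholtz~\cite[Proposition~4.3]{MT} give weighted markets with $k\ge3$ identical firms and no equilibrium, using particular value functions. Every technology without constant returns has such a market.

\begin{theorem}\label{thm:three}
Let $k\ge3$ firms share a technology $F$, not necessarily regular. Every pool has an equilibrium if and only if $F$ has constant returns. Otherwise some pool of $k+12$ workers has none.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:easy}. If $F$ does not have constant returns, there are $e\in\R^d_+$ and $t_0>0$ such that $\varphi(t)=F(te)$ is not affine on any neighborhood of $t_0$.

Number the vertices of the Petersen graph $0,\dots,9$, and let $\tau=\sum_u4^u$. For each of its fifteen edges $uv$, take a worker of weight $4^u+4^v$. A set of these workers has weight $\tau$ exactly when it is a perfect matching. Add $k-3$ workers of weight $\tau$, so that the total weight is $k\tau$. A worker of weight $\omega$ has skills $(t_0\omega/\tau)e$.

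The Petersen graph has no partition into three perfect matchings. Every partition of the pool therefore has a team of weight below $\tau$ and a team of weight above $\tau$. By the choice of $t_0$, Jensen's inequality is strict, and $\OPT<k\varphi(t_0)$.

The graph does have six perfect matchings that cover each edge twice. Give each of three firms a uniformly random one of them, and give each remaining firm one extra worker. The expected welfare is $k\varphi(t_0)$. By Lemma~\ref{lem:lp}, there is no equilibrium.
\end{proof}

\section{Asymmetric markets}\label{sec:asym}

\subsection{Different technologies}

In the weighted model, two firms have an equilibrium however different their concave value functions are~\cite[Theorem~4.1]{MT}. With a second skill, this freedom largely disappears. We must set aside pairs in which one firm dominates: if $\nabla F_1\ge p\ge\nabla F_2$ everywhere, then firm 1 simply hires the whole pool at prices $p$. We therefore assume that both firms have an interior demand for skills at some common price vector.

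\begin{theorem}\label{thm:asym}
Let $d\ge2$. Let $F_1,F_2$ be analytic technologies with negative definite Hessians on $\Omega$, and suppose that $\nabla F_1(\Omega)\cap\nabla F_2(\Omega)\ne\emptyset$. The two firms have an equilibrium in every pool if and only if $F_1$ and $F_2$ are homothetic quadrics.
\end{theorem}

Sufficiency is Theorem~\ref{thm:exist}. For necessity, the second-order terms of \eqref{eq:six} give the homothety and the third-order terms give the quadric. The proof is in Appendix~\ref{app:asym}.

\subsection{Workers with preferences}

Suppose now that worker $j$ enjoys an amenity $c_{ij}\in\R$ at firm $i$, in addition to her salary. Reading $\pi_j$ as her total utility, we obtain the same equilibrium problem with
\[
v_i(S)=F(a(S))+\sum_{j\in S}c_{ij}.
\]
Meir and Tennenholtz~\cite[Section~6]{MT} conjectured that some of their existence results carry over to workers with preferences. The next theorem shows that their result for synergy graphs does. Their two-firm result for weights does not, except for quadratic technologies.

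\begin{theorem}\label{thm:pref}
Let $k$ firms share a technology $F$, not necessarily regular. For $k=2$, an equilibrium exists for all pools and all amenities if and only if $F$ is a quadratic polynomial. For $k\ge3$, this holds if and only if $F$ is affine.
\end{theorem}

\begin{proof}
Let $k=2$. If $F$ is quadratic, then $v_1(S)-v_2(N\setminus S)$ is affine in the indicator vector of $S$. The argument of \eqref{eq:ell} with $\theta=\frac12$ gives equilibrium salaries.

Conversely, fix $x,e\in\Omega$. Let $\varphi(t)=F(x+te)$ on the interval where $x+te\in\Omega$, and let $t_0$ belong to the support of the measure $\varphi''$. Then $\varphi(t_0+h)+\varphi(t_0-h)<2\varphi(t_0)$ for small $h\ne0$.

Use the pool of Lemma~\ref{lem:six} with $m_1=m_2=m=x+te$, where $t$ is near $t_0$. Take $(z_0,z_1,z_2)=(he,he,-2he)$ and $z'_s=-z_s$. Give each anchor a very negative amenity at the other anchor's firm. Let $\bar G=\frac13\sum_sG(z_s)$ and $b_s=\bar G-G(z_s)$, and give the cell $(s,s')$ the amenity $(b_s+b_{s'})/3$ at firm 1. All other amenities are zero.

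Since $G$ is even, the six partitions that give firm 1 the first anchor with a row or a column all have welfare $\bar G$. At $(t,h)=(t_0,0)$ all other partitions are strictly worse. So $\OPT=\bar G$ for all $(t,h)$ near $(t_0,0)$. The random teams of Lemma~\ref{lem:six} have expected amenity zero, and Lemma~\ref{lem:lp} gives $\sum_s\Od(z_s)\le0$. Replacing $h$ by $-h$ gives equality:
\[
\varphi(t+2h)-2\varphi(t+h)+2\varphi(t-h)-\varphi(t-2h)=0.
\]
Divide by $h^3$ and let $h\to0$ in the sense of distributions. Then $\varphi'''=0$ near $t_0$, so $\varphi''$ is a nonzero constant there. The support of $\varphi''$ is thus both open and closed, and $\varphi$ is quadratic on its whole interval.

On a small parallelepiped in $\Omega$ with edge directions in $\Omega$, the function $F$ is now quadratic in each coordinate separately. It is therefore a polynomial there. Its third derivative vanishes along the open set of directions $\Omega$, and so vanishes identically. Hence $F$ is quadratic.

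Let $k\ge3$. Very negative amenities remove all but two firms from the market, so $F$ must be quadratic. By Theorem~\ref{thm:three} it also has constant returns, so it is affine. Conversely, affine $F$ gives additive value functions. Each worker can then join a firm where she adds the most, with $\pi_j$ equal to that amount.
\end{proof}

\section{Discussion}\label{sec:discussion}

Table~\ref{tab:results} collects the results for identical firms. As far as a guarantee over all pools is concerned, a small number of firms helps only when that number is two. For regular technologies, the gain consists of the single-index class of Meir and Tennenholtz and the quadrics, which extend their synergy graphs. For these technologies, individual salaries guarantee nothing beyond what linear prices for skills already guarantee.

\begin{table}[ht]
\centering
\begin{tabular}{|l||l|l|}
\hline
 & no amenities & arbitrary amenities\\
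\hline\hline
$k=2$ & constant returns, single-index, or quadric$^*$ (T.~\ref{thm:main}) & quadratic (T.~\ref{thm:pref})\\
\hline
$k\ge3$ & constant returns (T.~\ref{thm:three}) & affine (T.~\ref{thm:pref})\\
\hline
\end{tabular}
\caption{The continuous concave technologies for which $k$ identical firms have an equilibrium in every pool. The starred entry assumes that the technology is analytic or strictly concave.}
\label{tab:results}
\end{table}

\paragraph{Related work and implications}
The closest work is~\cite{MT}, which supplies the question and the two classes we started from. Existence beyond gross substitutes is also known for two complementary groups of substitutes~\cite{SY}, and under the unimodularity conditions of~\cite{DKM,BK}. Jagadeesan and Teytelboym~\cite{JT} give sufficient and essentially necessary conditions in terms of substitution between bundles. These guarantees hold for any number of agents. By Theorem~\ref{thm:three}, no guarantee of that kind can contain Theorem~\ref{thm:exist}.

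Production from a sum of bundled skills is a standard model in labor economics~\cite{HS}. Do\u{g}an and Erdil~\cite{DE} also define preferences on attributes and let the population vary. They obtain a maximal domain for matching with contracts among domains that contain all unit-demand preferences. Here, in contrast, all the firms are fixed, and a counterexample must be built from workers alone. At the opposite extreme from our setting are markets with a continuum of agents~\cite{AWW,KW}.

The principle that centrally symmetric sections characterize quadrics is classical. It goes back to Brunn and Blaschke; see Olovianishnikov~\cite{Ol} and Solomon~\cite{So} for stronger versions. The second half of Lemma~\ref{lem:cubic} is the Maschke--Pick--Berwald theorem, in the form given by Nomizu and Pinkall~\cite{NP}. We include direct proofs of the local geometric statements that we need. The contribution here is their connection with equilibrium, and the classifications that follow from it.

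Arrays whose only balanced parts are rows and columns appear in counterexamples for maximin shares~\cite{KPW,FST}. The Petersen graph has been used in a similar way for integrality gaps in scheduling~\cite{Ku}.

\paragraph{Possible extensions}
Two cases remain unclassified: two identical firms whose technology is not regular, and pairs of different technologies outside the hypotheses of Theorem~\ref{thm:asym}. Also, our results concern exact equilibrium, and the gains from deviating in the pools we construct can be small. It would be useful to relate the worst such gain to the distance of the technology from the three families.

\appendix
\section{Proofs}\label{app:proofs}

At a given point, $H(u,v)$ denotes the Hessian of $F$. We write $H(u)=H(u,u)$ and $C(u)=D^3F(u,u,u)$.

\subsection{The forms of a quadric}\label{app:forms}

\begin{proof}[Proof of Lemma~\ref{lem:forms}]
Write $\Phi=\frac12\mu t^2+\beta(x)t-q(x)$, and let $b=\mu F+\beta=\partial_t\Phi(x,F(x))$.

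If $\mu=0$, then $\beta F=q$ and $\beta\not\equiv0$. A zero of $\beta$ in $\Omega$ would make $q$ vanish on an open piece of the hyperplane $\beta=0$. Then $\beta$ would divide $q$, and $F$ would be affine. So $\beta$ has a constant sign, which gives the third form.

If $\mu\ne0$, then $b^2=\beta^2+2\mu q$ is a quadratic polynomial. Suppose that it vanishes at $x_0\in\Omega$. Being nonnegative nearby, it is a semidefinite form in $x-x_0$. So $b$, and hence $F$, is affine along every ray from $x_0$. This is impossible for a strictly concave function, and an analytic function with this property is affine. Thus $b$ has a constant sign, and $F=l\pm\sqrt Q$ with $Q>0$ on $\Omega$.

With the minus sign, $\sqrt Q$ is convex. At any $x_0\in\Omega$ this says $2Q\,D^2Q(u,u)\ge(\nabla Q\cdot u)^2$. Therefore
\[
Q(x_0+u)\ge\Bigl(\sqrt{Q(x_0)}+\frac{\nabla Q(x_0)\cdot u}{2\sqrt{Q(x_0)}}\Bigr)^2\ge0\qquad\text{for all }u\in\R^d .
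\]
A quadratic polynomial that is nonnegative on $\R^d$ is a sum of squares of affine functions.
\end{proof}

\subsection{Hessians of rank at least two}

Call $(u_0,u_1,u_2)$ an \emph{equilateral triple} at a point if $\sum_su_s=0$ and $H(u_s)=-1$ for each $s$.

\begin{lemma}\label{lem:cubic}
Let $F$ be an analytic technology whose Hessian has rank at least two on a ball. If $\sum_sC(u_s)=0$ for every equilateral triple at every point of the ball, then $F$ is a quadric.
\end{lemma}

\begin{proof}
We first show that $H$ divides $C$. Consider a plane on which $H$ is negative definite, with the Euclidean structure given by $-H$. On its unit circle, $C$ is the sum of a first and a third harmonic. Summing over an equilateral triple cancels the first and triples the third. So the third vanishes, and $H$ divides $C$ on this plane.

Now choose coordinates with $H(u)=-(u_1^2+\dots+u_r^2)$, and divide $C$ by $H$ as a polynomial in the first coordinate. The remainder has degree at most one in that coordinate. It must therefore vanish on each plane spanned by the first basis vector and a vector $v$ with $v_1=0$ and $H(v)\ne0$. These planes have a dense union. Hence
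\[
C(u)=3\alpha(u)H(u)
\]
for a linear form $\alpha$. This formula also shows that $\alpha$ depends analytically on the point.

Polarizing gives $D^3F(u,u,v)=2\alpha(u)H(u,v)+\alpha(v)H(u)$. We can compute $D^4F(u,u,u,v)$ by differentiating this identity along $u$, or the previous one along $v$. With $A(u,v)=(D_v\alpha)(u)-\alpha(u)\alpha(v)$, equating the two results gives
\[
\bigl(3A(u,v)-A(v,u)\bigr)H(u)=2A(u,u)H(u,v).
\]
A semidefinite form of rank at least two is irreducible over $\R$. So $A(u,u)=\kappa H(u)$ for a scalar function $\kappa$, and $3A(u,v)-A(v,u)=2\kappa H(u,v)$. Exchanging $u$ and $v$ yields $A=\kappa H$.

In particular, $D\alpha$ is symmetric, so $\alpha=-d\log b$ for some positive function $b$ on the ball. Then $D^2b=-bA=\mu H$, where $\mu=-b\kappa$. The symmetry of $D^3b$ gives $(D_v\mu)H(u)=(D_u\mu)H(u,v)$. By irreducibility, $\mu$ is constant. Thus $b=\mu F+\beta$ with $\beta$ affine.

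Finally, $q=\frac12\mu F^2+\beta F$ satisfies
\[
D^3q(u,u,u)=b\,C(u)+3(D_ub)H(u)=0 .
\]
So $q$ is a quadratic polynomial on the ball, and by analyticity on $\Omega$. The polynomial $\frac12\mu t^2+\beta t-q$ is nonzero because $b>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $(u_s)$ be an equilateral triple at a point $m$ of the ball, and let $\bar C=\frac13\sum_sC(u_s)$. Apply \eqref{eq:six} with $z_s=\eps u_s$ and $z'_s=-\eps u_s$. The left side is $2F(m)-\eps^2+\eps^3\bar C/3+O(\eps^4)$, and the right side is $2F(m)-\eps^2+O(\eps^4)$. Since $\eps$ may have either sign, $\bar C=0$. Lemma~\ref{lem:cubic} completes the proof.
\end{proof}

\subsection{Hessians of rank one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
\textbf{Step 1: the tangent hyperplanes.}
By the constant rank theorem, we can write locally $\nabla F(x)=\gamma(s(x))$. Here $s$ and $\gamma$ are analytic, $\nabla s\ne0$, and $\gamma'\ne0$. The differential of $F(x)-\gamma(s(x))\cdot x$ is $-(\gamma'\cdot x)\,ds$, so this expression is locally a function $c(s)$. Put $L_s(x)=\gamma(s)\cdot x+c(s)$, and let primes denote derivatives in $s$. Then
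\[
F(x)=L_{s(x)}(x),\qquad L'_{s(x)}(x)=0 .
\]
Differentiating the second identity gives $\gamma'+L''\nabla s=0$. So $L''\ne0$, and the Hessian is $-\gamma'\otimes\gamma'/L''$. By concavity, $L''_{s(x)}(x)>0$.

Suppose that $\gamma'$ and $\gamma''$ are parallel throughout. Then $\gamma$ lies on a line, and $F$ has a constant derivative in every direction orthogonal to that line. By analyticity this holds on $\Omega$, so $F$ is single-index. We may therefore shrink the ball and assume that $\gamma'$ and $\gamma''$ are independent.

Fix $m$ in the ball. Translate and rescale $s$ so that $s(m)=0$ and $L''_0(m)=1$. Consider the affine functions $\eta=L'_0$, $B=L''_0$ and $K=L'''_0$. Expanding the two identities above in $s$ gives $s=-\eta/B+O(\eta^2)$ and
\begin{equation}\label{eq:expand}
F=L_0-\frac{\eta^2}{2B}-\frac{\eta^3K}{6B^3}+O(\eta^4).
\end{equation}
Choose $n$ with $\gamma'(0)\cdot n=1$. Write $z=\eta n+y$, where $\eta=\eta(m+z)$ and $y\perp\gamma'(0)$. Then $B(m+y)=1+\xi(y)$ for a linear form $\xi$, which is nonzero by independence.

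\medskip\noindent\textbf{Step 2: $\Od$ is affine on level sheets.}
By \eqref{eq:expand},
\[
F(m)-\Ev(z)=\frac{\eta^2}{2(1-\xi^2)}+O(\eta^3).
\]
By the implicit function theorem, the level set $F(m)-\Ev=\eps^2/2$ contains a sheet
\[
\eta=\eta_\eps(y)=\eps\sqrt{1-\xi^2}+O(\eps^2).
\]
Here $y$ ranges over a fixed small ball, and $\eta_\eps(y)$ is analytic in $(\eps,y)$. We take the ball and $\eps>0$ small enough for \eqref{eq:level} to apply on the sheet.

For small $\eps$ the sheet is not flat. Fix two of its points $z_0,z_1$ with different tangent hyperplanes, and let $z_2$ be any point of it. The map that sends a triple of points of the sheet to their sum is a submersion at $(z_0,z_1,z_2)$. By \eqref{eq:level}, $\sum_s\Od(z_s)$ is constant on its fibers. There is thus a Lagrange multiplier $p$ such that $d\Od=p$ on each of the three tangent hyperplanes. The first two hyperplanes determine $p$. Since $z_2$ was arbitrary, $\Od(z)-p\cdot z$ is constant on the sheet.

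\medskip\noindent\textbf{Step 3: a test.}
Let $\Phi(x,t)$ be any quadratic polynomial, and put $R(x)=\Phi(x,F(x))$. Suppose that $R(m+z)=\eta^rh(y)+O(\eta^{r+1})$, where $r$ is odd and $h$ is rational. We claim that
\begin{equation}\label{eq:test}
g(y)=(1-\xi^2)^{(r-1)/2}\bigl(h(y)+h(-y)\bigr)\quad\text{is constant.}
\end{equation}
Since $\Phi$ is quadratic,
\[
R(m+z)-R(m-z)=2\nabla\Phi(m,\Ev(z))\cdot(z,\Od(z)).
\]
On the sheet, Step 2 makes this a linear combination of $1$, the coordinates of $y$, and $\eta_\eps/\eps$. As $\eps\to0$, these functions converge uniformly to linearly independent limits. The left side, divided by $\eps^r$, converges uniformly to $g\sqrt{1-\xi^2}$. Hence $(g-c_0)\sqrt{1-\xi^2}$ is affine in $y$ for some constant $c_0$. As $g$ is rational and $\sqrt{1-\xi^2}$ is not, $g=c_0$.

\medskip\noindent\textbf{Step 4: the graph is a cone.}
Take $\Phi=2B(t-L_0)+\eta^2$. By \eqref{eq:expand}, $R=-\eta^3K/(3B^2)+O(\eta^4)$. Write $K(m+y)=\kappa+\zeta(y)$ with $\zeta$ linear. The function in \eqref{eq:test} satisfies
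\[
-3g=(1-\xi^2)\left(\frac{\kappa+\zeta}{(1+\xi)^2}+\frac{\kappa-\zeta}{(1-\xi)^2}\right)=2\kappa+\frac{4\xi(\kappa\xi-\zeta)}{1-\xi^2}.
\]
So $\zeta=\kappa\xi$. This says that $K-\kappa B$ vanishes on the hyperplane $\eta=0$, and is thus a multiple of $\eta$.

Since $m$ was arbitrary, $L'''_s\in\operatorname{span}(L'_s,L''_s)$ on an interval of values of $s$. This two-dimensional span is therefore independent of $s$, and $L_s\in L_0+\operatorname{span}(\eta,B)$. The equation $L'_s(x)=0$ now determines $s$ as a function of $\eta/B$. Near $m$ we obtain
\[
F=L_0+B\,\psi(\eta/B)
\]
for an analytic function $\psi$ of one variable.

\medskip\noindent\textbf{Step 5: the base of the cone is a conic.}
Let $\tau_0$ be close to $0$. Quadratic polynomials in two variables form a space of dimension six. So some nonzero one satisfies
\[
P(\tau,\psi(\tau))=c_5(\tau-\tau_0)^5+O((\tau-\tau_0)^6).
\]
Take the quadratic polynomial $\Phi=B^2P\bigl(\eta/B,(t-L_0)/B\bigr)$. With $\tilde\eta=\eta-\tau_0B$, we have $R=c_5\tilde\eta^5/B^3+O(\tilde\eta^6)$.

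Apply Step 3 at a nearby point $m'$ with $\tilde\eta(m')=0$. The functions that play the roles of $\eta$ and $B$ at $m'$ lie in $\operatorname{span}(\eta,B)$. So the first is a nonzero multiple of $\tilde\eta$, and the second is proportional to $B$ on the hyperplane $\tilde\eta=0$. Up to a nonzero factor, and with $\xi$ now taken at $m'$,
\[
h=\frac{c_5}{(1+\xi)^3},\qquad g=\frac{c_5(2+6\xi^2)}{1-\xi^2}.
\]
Hence $c_5=0$, and the Wronskian of $1,\tau,\tau^2,\psi,\tau\psi,\psi^2$ vanishes at $\tau_0$.

This holds for all $\tau_0$ near $0$. Analytic functions whose Wronskian vanishes identically are linearly dependent. Thus $P(\tau,\psi(\tau))\equiv0$ for some nonzero quadratic $P$. The corresponding $\Phi$ is nonzero, because $\eta$, $B$ and $t-L_0$ have independent linear parts. It vanishes on the graph near $m$, and by analyticity on the whole graph.
\end{proof}

\subsection{Strictly concave technologies}

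\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Fix $x_0\in\Omega$, and take $\rho$ such that \eqref{eq:level} holds for all $m$ near $x_0$.

\medskip\noindent\textbf{Step 1: symmetric sections.}
For distinct $x,y$ near $x_0$, let $m=(x+y)/2$ and $U=\{z:\Ev(z)\ge\Ev(x-m)\}$. By strict concavity and compactness, there is a ball $V$ about $x_0$ such that $U\subseteq\{\|z\|<\rho\}$ whenever $x,y\in V$. The set $U$ is the unit ball of a norm, and $\Ev$ is constant on $\partial U$.

Every $u\in2U$ is a sum of two points of $\partial U$. Indeed, $\partial U$ is connected since $d\ge2$, and on it the distance from $u$ in this norm takes a value at most one and a value at least one. For $u=z_0+z_1$, set $g(u)=\Od(z_0)+\Od(z_1)$. This is well defined by \eqref{eq:level}, applied with a common third point.

Suppose that $u=z_0+z_1$, $u'=z_2+z_3$ and $u+u'=z_4+z_5$. Then $z_0+z_1+z_2=z_4+z_5-z_3$, so \eqref{eq:level} gives $g(u+u')=g(u)+g(u')$. A bounded additive function on $2U$ is linear, say $g(u)=p\cdot u$. Thus $\Od(z)=g(2z)/2=p\cdot z$ on $\partial U$.

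Consequently $\tilde F(x')=F(x')-p\cdot x'$ is constant on $m+\partial U$, and it is larger at $m$. By concavity, $m+U$ is a superlevel set of $\tilde F$. It is centrally symmetric, and $x,y$ are opposite points of its boundary.

\medskip\noindent\textbf{Step 2: $F$ is $C^1$.}
Suppose that $F$ is differentiable at $y$. Then $m+U$ has the unique inner normal direction $\nabla F(y)-p\ne0$ at $y$. Every supergradient $q$ of $F$ at $x$ gives an inner normal $q-p$ at $x$. By symmetry, $q-p$ is a negative multiple of $\nabla F(y)-p$. So all supergradients at $x$ lie on one line through $\nabla F(y)$.

If $x$ had two supergradients, then the gradients at almost all $y\in V$ would lie on the line they determine. On $V$, the function $F$ would be affine in a direction orthogonal to that line, contrary to strict concavity. Hence $F$ is differentiable on $V$, and by concavity it is $C^1$.

\medskip\noindent\textbf{Step 3: transferring second derivatives.}
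Let $\Delta(y,x)=F(x)+\nabla F(x)\cdot(y-x)-F(y)$, which is positive for $y\ne x$. Let $\nu=\nabla F(x)-\nabla F(y)$. By Step 2, for some $\theta\in(0,1)$,
\[
\nabla\tilde F(x)=\theta\nu,\qquad\nabla\tilde F(y)=-(1-\theta)\nu .
\]
Since $\tilde F(x)=\tilde F(y)$, it follows that $\theta/(1-\theta)=\Delta(y,x)/\Delta(x,y)$.

Take $u\perp\nu$. For small $t$, there is $h(t)\to0$ such that $x+tu+h(t)\nu$ lies on $m+\partial U$. Its mirror image $y-tu-h(t)\nu$ lies there too. The mean value theorem in the direction $\nu$ gives
\begin{align*}
\Delta(x+tu,x)&=\tilde F(x)-\tilde F(x+tu)=h(t)\bigl(\theta\|\nu\|^2+o(1)\bigr),\\
\Delta(y-tu,y)&=\tilde F(y)-\tilde F(y-tu)=h(t)\bigl((1-\theta)\|\nu\|^2+o(1)\bigr).
\end{align*}
By Alexandrov's theorem, a concave function has a second-order Taylor expansion at almost every point $y$. For such a $y\in V$, with Hessian $H_y$, and for \emph{every} other $x\in V$, we get
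\begin{equation}\label{eq:transfer}
\lim_{t\to0}\frac{2\Delta(x+tu,x)}{t^2}=-\frac{\Delta(y,x)}{\Delta(x,y)}\,H_y(u)\qquad\text{for }u\perp\nabla F(x)-\nabla F(y).
\end{equation}

\medskip\noindent\textbf{Step 4: analyticity.}
The map $\nabla F$ is continuous and injective on $V$, so its image is open. We can therefore fix three such points $y_1,y_2,y_3\ne x_0$ for which the vectors $\nu_i(x)=\nabla F(x)-\nabla F(y_i)$ are pairwise independent at $x_0$. They remain so on a small closed ball $V'$ about $x_0$ that avoids the $y_i$.

For $x\in V'$, every unit vector $w$ can be written as $u_1+u_2$, with $u_i\perp\nu_i(x)$ and $\|u_i\|$ uniformly bounded. Since $\Delta(\cdot,x)$ is convex,
\[
\Delta(x+tw,x)\le\tfrac12\Delta(x+2tu_1,x)+\tfrac12\Delta(x+2tu_2,x).
\]
By \eqref{eq:transfer}, $\limsup_{t\to0}\Delta(x+tw,x)/t^2\le M$ for a constant $M$ independent of $x$ and $w$. So $F+M\|x\|^2$ has a nonnegative lower second symmetric derivative everywhere on every line in $V'$, and it is convex. Being concave and semiconvex, $F$ has a locally Lipschitz gradient.

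At almost every $x\in V'$, equation \eqref{eq:transfer} prescribes the Hessian $H_x$ on the three hyperplanes $\nu_i(x)^\perp$. A quadratic form that vanishes on three distinct hyperplanes is zero. Written with orthogonal projections, these conditions thus form an injective linear system for $H_x$. Its coefficients and right side are analytic in $(x,F(x),\nabla F(x))$. Solving by least squares gives
\[
H_x=\Psi\bigl(x,F(x),\nabla F(x)\bigr)
\]
almost everywhere near $x_0$, with $\Psi$ analytic. The right side is continuous and $\nabla F$ is Lipschitz. So $F$ is $C^2$, and the equation holds everywhere near $x_0$.

For small $w$, the function $t\mapsto(F,\nabla F)(x_0+tw)$ now solves an ordinary differential equation that is analytic in all its variables and in $w$. Its value at $t=1$ is therefore analytic in $w$.
\end{proof}

\subsection{Different technologies}\label{app:asym}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:asym}]
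Each $\nabla F_i$ is an analytic diffeomorphism onto an open set. On a ball of price vectors $p$ in both images, let $m_i(p)$ be the inverse maps.

If $m_1\equiv m_2$, then $F_2-F_1$ is constant and Theorem~\ref{thm:main} applies. Its first two families are excluded, since their Hessians are singular when $d\ge2$. Otherwise, shrink the ball so that $m_1(p)\ne m_2(p)$. Then Lemma~\ref{lem:six}(ii) applies. Let $H_i,C_i$ be the derivatives of $F_i$ at $m_i$, and let $H=H_1+H_2$.

Take $u,v$ with $H(u)=H(v)=-1$. Apply \eqref{eq:six} to the triples $\eps(u,-u,u)$ and $\eps(v,-v,u)$. The linear terms cancel, and the terms of order $\eps^2$ give
\[
3H_1(u)+2H_2(v)+H_2(u)\le3H(u),\qquad\text{that is,}\qquad H_2(v)\le H_2(u).
\]
So $H_2$ is constant on $\{H=-1\}$, and $H_2=H_1/\lambda$ for some $\lambda=\lambda(p)>0$. Equivalently, $Dm_2=\lambda\,Dm_1$. Equality of mixed partial derivatives gives $\partial_j\lambda\,\partial_im_1=\partial_i\lambda\,\partial_jm_1$. Since $d\ge2$ and $Dm_1$ is invertible, $\lambda$ is constant. Hence $m_2=\lambda m_1+x_*$ and $\nabla F_2(\lambda x+x_*)=\nabla F_1(x)$ on an open set. The technologies are thus homothetic, and $C_2=C_1/\lambda^2$.

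Let $(u_s)$ be an equilateral triple for $H_1$, and let $\bar C=\frac13\sum_sC_1(u_s)$. Choose $w$ with
\[
H(u_s,w)=\tfrac16(1-\lambda^{-2})\bigl(\bar C-C_1(u_s)\bigr)\qquad(s=0,1,2).
\]
This is possible because $u_0,u_1$ are independent and both sides sum to zero over $s$. Apply \eqref{eq:six} with $z_s=\eps u_s+\eps^2w$ and $z'_s=-\eps u_s+\eps^2w$, where $\eps>0$. Put $G_\eps=G(0)-\frac12(1+\lambda^{-1})\eps^2$. The six values on the right side are
\[
G_\eps\pm\tfrac16(1-\lambda^{-2})\bar C\eps^3+O(\eps^4),
\]
and the left side is $G_\eps+\frac16(1+\lambda^{-2})\bar C\eps^3+O(\eps^4)$. Since $1+\lambda^{-2}>|1-\lambda^{-2}|$, we get $\bar C\le0$. Negating the triple gives $\bar C=0$.

By Lemma~\ref{lem:cubic}, $F_1$ is a quadric. By homothety and analyticity, so is $F_2$.
\end{proof}

\section{Examples}\label{app:examples}

\begin{example}[Quadrics]
The technology $\sqrt{x_1x_2+x_1+x_2}$ is increasing and strictly concave. The technology $\sqrt{(1+x_1)(1+x_2)}$ is Cobb--Douglas with one unit of each skill in house. The technology $l(x)-\|Ax+g\|$ describes expected output less its standard deviation, for a firm with background risk $g$. All three are quadrics, so two firms that share one of them always have an equilibrium. The first two do not have constant returns, so three such firms may have none.
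\end{example}

\begin{example}[Two skills and no guarantee]
The technologies
\[
(x_1x_2)^{1/3},\qquad\sqrt{x_1}+\sqrt{x_2},\qquad2-e^{-x_1}-e^{-x_2}
\]
are strictly concave and satisfy no quadratic equation. By Theorem~\ref{thm:main}, each has a pool of eleven workers in which two identical firms have no equilibrium. The last one is the expected reach in an audience of two people, when worker $j$ reaches person $u$ independently with probability $1-e^{-a_{ju}}$.
\end{example}

\begin{example}[A technology that is not regular]\label{ex:patch}
Let $I_1=x_1-2x_2$, $I_2=x_2-2x_1$, and $F=-\max(I_1,0)^3-\max(I_2,0)^3$. This technology belongs to none of the three families. Yet two firms that share it have a proportional equilibrium in every pool.

If $I_1(T)\le0$ and $I_2(T)\le0$, let one firm hire everyone at zero salaries. Otherwise assume, by symmetry, that $I_1(T)>0$. Take the equilibrium of Proposition~\ref{prop:easy}(b) for the technology $\hat F=-\max(I_1,0)^3\ge F$. Its split is at least as balanced as the split $(N,\emptyset)$, so both teams have $I_1\ge0$. On the orthant this implies $I_2\le0$. Thus $F=\hat F$ at both teams, and the outcome is also an equilibrium for $F$.
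\end{example}

\end{document}
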